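# A Short Proof of Finite-time Attraction for Non-explosive Random Nonlinear Systems, with Corrected Settling-time Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*— Sanjari and Tahmasebi stated a Lyapunov theorem for random differential equations (RDE) with three conclusions: a unique global solution, an almost surely finite settling time, and an explicit bound $B$ on the mean settling time. The theorem cannot be proved as printed. Under its hypotheses, solutions may explode or branch, and even a unique global solution may have an infinite mean settling time. We give a short proof of a corrected theorem. Under the same Lyapunov and noise conditions, every global solution reaches the origin almost surely, and half the original gain suffices. A unique solution then stays there, and a growth condition excludes explosion. With the original gain, $B$ bounds the upper quartile and the harmonic mean of the arrival time of every global solution. It also bounds the mean once an explicit remainder is added.

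*Index Terms*— Random differential equations, finite-time attraction, settling time, Lyapunov functions.

## I. INTRODUCTION

Finite-time Lyapunov criteria rest on separation of variables. If $\dot V\le -c\,r(V)$, then $\int_0^V dv/r(v)$ decreases at rate at least $c$ until it vanishes. For deterministic systems see Bhat and Bernstein [2] and Moulay and Perruquetti [3]; Makarenkov [4] gives a short proof for Filippov systems. Versions for Itô equations appear in [5]–[7]. There the noise contributes a local martingale, so stopping and taking expectations bounds the mean settling time.

An RDE has no such martingale. The usual substitute, found in Khasminskii [8, Ch. 1] and developed by Wu [9], is a path-wise Lyapunov inequality combined with a law of large numbers for the noise. Sanjari and Tahmasebi [1, Theorem 1] applied this method to finite-time attraction, and theirs is the only argument for that theorem known to us. It passes through exit times from balls, class-$\mathcal{KL}$ estimates and asymptotic stability in probability. It then bounds the mean settling time and deduces that the settling time is finite.

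The mean can in fact be infinite, so this route cannot be completed. Attraction, however, needs none of those steps. *If a solution has not reached the origin by a large deterministic time $t$, then the average power of the noise on $[0,t]$ is large.* The weak law of large numbers turns this observation into almost sure arrival, and Markov's inequality turns it into quantitative bounds.

The transformation $\int_0^V dv/r$, the path-wise inequality and the Cauchy–Schwarz step are taken from [1] and the earlier work above. What this note adds is the direct fixed-time argument, the corrected bounds, and counterexamples showing that the printed statement has to be changed.

Section II gives the setting and a calculus lemma. Section III contains the theorem and its proof, Section IV the counterexamples, and Section V the conclusion.

**Notation**: $|\cdot|$ is the Euclidean norm, $\mathbb R_+=[0,\infty)$, $u^+=\max(u,0)$, $s\wedge t=\min(s,t)$, and $1_F$ is the indicator of $F$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_+$. Time is measured from the initial instant, so $t_0=0$.

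## II. SYSTEM DESCRIPTION AND PROBLEM STATEMENT

We study
$$\dot x=f(x,t)+g(x,t)\xi(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
where $f$ and $g$ are continuous, with values in $\mathbb R^n$ and $\mathbb R^{n\times l}$. The four assumptions are those of [1].

**Assumption 1**: The noise $\xi$ is a measurable, adapted, piecewise continuous process with $\sup_{t\ge0}E|\xi(t)|^2<K$.

**Assumption 2**: The solution $x$ is a continuous adapted process satisfying the integral form of (1) on its maximal interval of existence $[0,\zeta)$.

**Assumption 3**: $f(0,t)=0$ and $g(0,t)=0$ for all $t$.

**Assumption 4**: The average power
$$Q(t)=\frac1t\int_0^t|\xi(s)|^2ds$$
satisfies $Q(t)-E|\xi(t)|^2\to0$ in probability as $t\to\infty$.

For each path of $\xi$, the Peano–Carathéodory theorem provides a maximal solution, and a maximal solution with $\zeta<\infty$ is unbounded [10, Ch. I]. Adaptedness is assumed, as in [1].

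**Definition 1**: The *arrival time* and the *settling time* of $x$ are
$$\tau=\inf\{t\ge0: x(t)=0\},\qquad T_0=\inf\{T\ge0: x(t)=0\text{ for all }t\ge T\},$$
with $\inf\emptyset=\infty$. Following [1, Definition 3], the origin is *globally finite-time stable in probability* if $P\{T_0<\infty\}=1$ for every $x_0$. This notion concerns attraction only.

Throughout, $r:(0,\infty)\to(0,\infty)$ is a Borel function such that
$$\theta(v):=\int_0^v\frac{du}{r(u)}<\infty\qquad\text{for all }v\in\mathbb R_+, \tag{2}$$
and we set $r(0)=0$. Neither continuity nor monotonicity of $r$ is needed.

**Lemma 1**: Let $v:[0,t]\to\mathbb R_+$ be absolutely continuous, let $\varphi$ be integrable, and suppose that $\dot v\le r(v)\varphi$ almost everywhere. Then
$$\theta(v(t))\le\theta(v(0))+\int_0^t1_{\{v(s)>0\}}\,\varphi(s)\,ds .$$

**Proof:** The substitution rule $\int_{v(0)}^{v(t)}h(u)\,du=\int_0^th(v)\dot v\,ds$ holds for every bounded Borel function $h$ [11]. Taking $h=\min(k,1/r)$ gives
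$$\int_{v(0)}^{v(t)}\min\Big(k,\frac1{r(u)}\Big)du\le\int_0^t\min\big(k\,r(v(s)),1\big)\,\varphi(s)\,ds .$$
Let $k\to\infty$ and use dominated convergence on both sides. ∎

The Lyapunov conditions of [1] ask for a $C^1$ function $V$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ and constants $c_1,c_2>0$ such that, for all $x$ and $t$,
$$\alpha_1(|x|)\le V(x)\le\alpha_2(|x|), \tag{3}$$
$$\frac{\partial V}{\partial x}f(x,t)\le-c_1r(V(x)),\qquad\Big|\frac{\partial V}{\partial x}g(x,t)\Big|\le c_2r(V(x)). \tag{4}$$
Write $a=\theta(V(x_0))$ and, when $c_1>2c_2\sqrt K$,
$$B=\frac{a}{c_1-2c_2\sqrt K}.$$
Theorem 1 of [1] asserts that Assumptions 1–4, conditions (2)–(4) and $c_1>2c_2\sqrt K$ imply the following.

- **(C1)** Equation (1) has a unique solution on $[0,\infty)$.
- **(C2)** The origin is globally finite-time stable in probability.
- **(C3)** $E\,T_0\le B$.

One may also read Assumption 2 as granting (C1). On that reading we prove (C2) with no further hypothesis, and (C3) is still false.

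**Remark 1**: The argument for uniqueness in [1] invokes its Lemma 1, whose hypotheses are not listed in the theorem. They cannot be added, because they are never satisfied. They require $\int_0^1du/(\sqrt{\rho(u)}+\kappa(u))=\infty$, where $\rho,\kappa\ge0$ are concave and strictly increasing. Concavity gives $\rho(u)\ge\rho(1)u$ on $[0,1]$, so the integral is at most $2/\sqrt{\rho(1)}$. ∎

## III. MAIN RESULTS

**Theorem 1:** Suppose that Assumptions 1–4 and (2)–(4) hold, with $c_1>c_2\sqrt K$.

(i) If $\int_1^\infty dv/r(v)=\infty$, then every maximal solution is global, that is, $\zeta=\infty$.

(ii) Every global solution satisfies $P\{\tau<\infty\}=1$, whether or not the condition in (i) holds. The stopped process $x(t\wedge\tau)$ is a solution with settling time $\tau$. In particular, if (C1) holds, then $T_0=\tau$ almost surely and (C2) holds.

(iii) If $c_1>2c_2\sqrt K$ and $x_0\ne0$, then every global solution satisfies
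$$E\,\tau\le B+\int_B^\infty P\{Q(t)>4K\}\,dt, \tag{5}$$
$$P\{\tau>B\}\le\frac14,\qquad E\Big\{\frac1\tau\Big\}\ge\frac1B. \tag{6}$$

**Proof:** *Step 1 (global existence).* By (4), the function $v(t)=V(x(t))$ satisfies $\dot v\le r(v)(c_2|\xi|-c_1)$ almost everywhere. Lemma 1 gives, for $t<\zeta$,
$$\theta(V(x(t)))\le a+\int_0^t1_{\{x(s)\ne0\}}\big(c_2|\xi(s)|-c_1\big)\,ds. \tag{7}$$
If $\theta$ is unbounded, (3) and (7) keep $x$ bounded on bounded time intervals. This proves (i).

*Step 2 (attraction).* Let $x$ be global. We may assume $x_0\neq0$, since otherwise $\tau=0$. On the event $\{\tau>t\}$, (7) and the Cauchy–Schwarz inequality give
$$0<a-c_1t+c_2t\sqrt{Q(t)}.$$
Hence, for $0<m<c_1/c_2$,
$$\{\tau>t\}\subset\{Q(t)>m^2\}\qquad\text{for all }t\ge t_m:=\frac a{c_1-c_2m}. \tag{8}$$
Choose $m$ with $\sqrt K<m<c_1/c_2$. By Assumptions 1 and 4,
$$P\{\tau=\infty\}\le P\{Q(t)-E|\xi(t)|^2>m^2-K\}\longrightarrow0\qquad(t\to\infty).$$
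By Assumption 3, the adapted process $x(t\wedge\tau)$ also solves (1). If the solution is unique, this process is $x$. This proves (ii).

*Step 3 (bounds).* For $m=2\sqrt K$ we have $t_m=B$. Inserting (8) into $E\tau=\int_0^\infty P\{\tau>t\}\,dt$ gives (5).

Since $EQ(t)\le K$, Markov's inequality and (8) give
$$P\{\tau>t_m\}\le K/m^2,\qquad 0<m<c_1/c_2 .$$
The case $m=2\sqrt K$ is the first bound in (6).

For the second, put $Z=(c_1-a/\tau)^+/c_2$. The event $\{Z>m\}$ equals $\{\tau>t_m\}$ for $0<m<c_1/c_2$, and is empty for $m\ge c_1/c_2$. Therefore
$$EZ\le\int_0^\infty\min(1,K/m^2)\,dm=2\sqrt K .$$
As $a/\tau\ge c_1-c_2Z$, we obtain $aE\{1/\tau\}\ge c_1-2c_2\sqrt K$. ∎

**Remark 2:** The integral in (5) is the term missing from [1]. Inequality (13) of that paper is derived from $Q(t)\le4K$, which holds with high probability at a large fixed time. It is then used inside an expectation at the random time $T_0$. But (8) shows that late arrival happens only on paths where $Q(t)\le4K$ fails. If $Q(t)\le 4K$ does hold almost surely for each $t\ge B$, then (5) gives $E\tau\le B$. ∎

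**Corollary 1:** Under the hypotheses of Theorem 1 with $r(v)=v^\gamma$ for $v>0$, where $0\le\gamma<1$, every maximal solution is global. Parts (ii) and (iii) apply with $a=V(x_0)^{1-\gamma}/(1-\gamma)$.

**Proof:** The function $\theta(v)=v^{1-\gamma}/(1-\gamma)$ is unbounded. ∎

**Corollary 2:** In addition to the hypotheses of Theorem 1, let $c_1>2c_2\sqrt K$ and $|\xi(t)|\le2\sqrt K$ for all $t$. Let $f$ and $g$ be locally Lipschitz in $x$ on $\mathbb R^n\setminus\{0\}$, locally uniformly in $t$. Then (C1), (C2) and (C3) all hold.

**Proof:** Now $\dot v\le0$, so solutions are bounded and cannot leave the origin. The Lipschitz condition gives uniqueness up to the first zero, and (C1) follows. Part (ii) gives (C2). Since $Q\le4K$, (5) gives (C3) for $x_0\ne0$. For $x_0=0$ we have $T_0=0$. ∎

The noise bound in Corollary 2 holds for the sinusoid with uniform random phase in [1, Example 1], since its amplitude $b$ satisfies $b^2/2<K$.

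## IV. ILLUSTRATIVE EXAMPLES

The examples are scalar, with
$$V(x)=x^2,\qquad c_1=c_2=1,\qquad 0<K<\tfrac14,\qquad x_0=1,$$
so that $c_1>2c_2\sqrt K$. We write $x^{1/3}$ for the real cube root and use the natural filtration of the noise. In Examples 1–3 the noise is bounded and vanishes after an almost surely finite time. Thus $Q(t)\to0$ almost surely and $E|\xi(t)|^2\to0$, which gives Assumption 4. Also, $g$ vanishes only at the origin, in keeping with the rank condition in [1].

**Example 1 (a unique global solution with infinite mean settling time):** Let $\operatorname{sat}(x)=\max(-1,\min(1,x))$ and consider
$$\dot x=-x^{1/3}+\operatorname{sat}(x)\,\xi(t),\qquad\xi(t)=1_{\{t<S\}}.$$
Here $S\ge0$ is a random variable with
$$P\{S>t\}=\frac p{1+\lambda t}\quad(t\ge0),\qquad 0<p<K,\quad\lambda>0.$$
Assumption 1 holds because $E|\xi(t)|^2\le p$. Since $|\operatorname{sat}(x)|\le|x|^{1/3}$, conditions (2)–(4) hold with $r(v)=2v^{2/3}$, and $a=3/2$.

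Solutions are global by Theorem 1(i). They are unique from every initial state: $-x^{1/3}$ is decreasing and $\operatorname{sat}$ is 1-Lipschitz, so any two solutions satisfy $\frac d{dt}(x-y)^2\le2(x-y)^2$. They are adapted, because $x(t)$ is a continuous function of $S\wedge t=\int_0^t\xi\,ds$. Thus (C1) and every hypothesis of [1, Theorem 1] hold.

The solution from $x_0=1$ equals $1$ on $[0,S]$ and $\big((1-\frac23(t-S))^+\big)^{3/2}$ afterwards. Hence $T_0=S+\frac32$, and
$$E\,T_0=\frac32+\int_0^\infty\frac{p\,dt}{1+\lambda t}=\infty .$$
So (C3) is false, and no finite constant can replace $B$.

Moreover,
$$P\{T_0>B\}=\frac p{1+\lambda(B-3/2)}\longrightarrow p\qquad(\lambda\to0).$$
Since $p$ and $K$ may be arbitrarily close to $1/4$, the constant $1/4$ in (6) is optimal.

**Example 2 (explosion):** Let $F$ be an event with $0<4P(F)<K$, and consider
$$\dot x=(x^{1/3}+x^3)(\xi(t)-1),\qquad\xi(t)=2\cdot1_F\,1_{[0,1)}(t).$$
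Conditions (2)–(4) hold with $r(v)=2(v^{2/3}+v^2)$. On $F$ the solution increases from $1$ and satisfies $\dot x\ge x^3$. It therefore explodes by time $1/2$ without visiting the origin. So the growth condition in Theorem 1(i) cannot be dropped, and (C2) can fail when solutions are not global.

**Example 3 (non-uniqueness):** With the same $F$, consider
$$\dot x=x^{1/3}(\xi(t)-1),\qquad\xi(t)=2\cdot1_F\,1_{[2,3)}(t).$$
Conditions (2)–(4) hold with $r(v)=2v^{2/3}$. One solution reaches the origin at time $3/2$ and stays there. A second adapted solution agrees with it outside $[2,4]$ and equals
$$1_F\,\big(\tfrac23(1-|t-3|)\big)^{3/2}$$
on $[2,4]$. So uniqueness does not follow from the hypotheses even when $r$ is a power, and without it $T_0$ may exceed $\tau$.

## V. CONCLUSION

For a unique global solution, the finite-time stability asserted in [1] follows from the inclusion (8) and the weak law of large numbers, under the weaker gain condition $c_1>c_2\sqrt K$. Global existence, uniqueness and the bound $E\,T_0\le B$ do not follow from the printed hypotheses. For a unique global solution and the original gain, the same constant $B$ bounds the upper quartile and the harmonic mean of the settling time, and (5) is the corrected bound on its mean.
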